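# Sharp Rates for Robust Nonparametric Frontier Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the frontier model $Y=\rho(X)R$ with $p$ inputs. The frontier has smoothness $s$, and both it and the design density are bounded away from zero and infinity on a convex domain. The efficiency $R\in[0,1]$ has a constant conditional mean and exceeds $1-t$ with conditional probability at least of order $t^\alpha$. An adversary may replace $k$ of the $n$ observations. Given $s$, $\alpha$ and $k$, we find the minimax rate at an interior point for all values of these parameters. At $\alpha=2$, this closes the gap in the lower bound of Chen, Torrent and Ziegelmann (2023). For $2<\alpha\le 2+p/s$ and $k=0$, the rate is $(\log n/n)^{s/(2s+p)}$, so the logarithm is needed even at a single point and with known smoothness. For $s>2$, we also extend their central limit theorem from $\alpha=2$ to every $\alpha<2+p/2$. The extension allows a restricted number of arbitrary outliers, or any $o(n)$ outliers at non-random indices whose outputs are separated from the frontier from above.

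Keywords: *local polynomial smoothing, minimax rate, moment matching, outliers, production frontier.*

## 1. INTRODUCTION

A production frontier $\rho$ gives the largest output obtainable from a vector of $p$ inputs. The efficiency of a firm is its output as a fraction of that maximum. We ask how accurately $\rho$ can be recovered from $n$ firms when mean efficiency does not depend on the inputs and some of the records are wrong.

One line of work fits an envelope to the highest observations. Suppose that $\rho$ has smoothness $s$ and that a proportion of order $t^\alpha$ of the firms lie within $t$ of it. Envelopes then converge at the rate $n^{-s/(\alpha s+p)}$, with logarithmic factors for adaptation or uniform loss. See Härdle et al. (1995), Hall and Van Keilegom (2009) and Jirak et al. (2014) for one input, and Selk et al. (2022) for several.

A second line starts with Martins-Filho and Yao (2007), who restrict the conditional moments of the efficiency. Under a constant conditional mean, the regression function is a multiple of $\rho$. One can then estimate the shape by regression and the level from the largest ratios of output to fit. Wang et al. (2020) and Fang et al. (2022) develop procedures of this kind for additive frontiers.

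The closest work is Chen, Torrent and Ziegelmann (2023), henceforth CTZ, who take $\alpha=2$ and $s>2$. Their Theorem 3.1 gives a normal limit at the rate $n^{2/(p+4)}$. Their Corollary 3.1 allows $n^\kappa$ bounded outliers separated from the frontier, and its conditions force $\kappa<\min(2,p)/(p+4)$. Their Theorem 3.2 bounds the minimax squared risk from below by a multiple of $(n\log n)^{-2s/(2s+p)}$. These results leave three questions.

(i) What is the exact minimax rate, and how does it depend on the number of outliers?

(ii) What happens when firms near the frontier are scarcer, or more plentiful, than $\alpha=2$ prescribes?

(iii) Which contamination can the normal limit withstand?

We answer the first two questions completely for pointwise risk, under the assumptions of Section 3.1. With at most $k$ outliers, put
$$
\varepsilon=\frac{k+1}{n},\qquad u_n=\Big(\frac{\ell_n}{n}\Big)^{s/(2s+p)},\qquad
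\ell_n=\begin{cases}1,&\alpha\le2,\\ \log n,&\alpha>2.\end{cases}
$$
The minimax rate is
$$
r_n=\min\Big\{\varepsilon^{s/(\alpha s+p)},\ u_n+\varepsilon^{s/(s+p)}+\varepsilon^{1/\alpha}\Big\}.\tag{1.1}
$$
For the third question, we give a two-step estimator that retains the limit law of CTZ under a weaker tail condition and more general contamination.

Two ingredients are, to our knowledge, new. The first is an estimator of the level that limits the contribution of each small region of the input space. It avoids the logarithm that a uniform bound on a pilot estimator would introduce when $\alpha\le2$. The second is a lower bound showing that this logarithm cannot be avoided when $\alpha>2$.

Several tools come from earlier work. Zhao and Wan (2024) obtained the term $(k/n)^{1/(p+1)}$ for Lipschitz mean regression under uniform loss. Lower bounds for contamination through total variation appear there and in Chen et al. (2018). Priors with matching moments were used by Lepski et al. (1999) and Cai and Low (2011). Our priors are locally dependent, and we prove their positivity by an induction known from polymer models and the Lovász local lemma (Dobrushin, 1996; Scott and Sokal, 2005).

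Section 2 describes the model and the estimators, Section 3 states the theory, and Section 4 concludes. The proofs are in the supplementary materials, after the references.

## 2. ROBUST FRONTIER ESTIMATION IN TWO STEPS

### 2.1. The model

The *clean* sample consists of
$$Y_i=\rho(X_i)R_i,\qquad i=1,\dots,n,$$
where $0\le R_i\le 1$ and $\mathbb E(R_i\mid X_i)=\mu_R$. Write $m=\mu_R\rho$ and $\theta=1/\mu_R$, so that $\rho=\theta m$.

We observe a *recorded* sample $(X_i',Y_i')$, which differs from the clean one at no more than $k$ indices. Recorded outputs are projected onto $[0,B_1]$, where $B_1$ is an upper bound for $\rho$. Theorem 3.1 uses this step only to bound the outliers, so it can be skipped there if they are already bounded.

### 2.2. The estimation procedures

For a cube $Q$, let $\hat m_Q$ be a least squares polynomial of degree at most $\lfloor s\rfloor$ fitted to the recorded data in $Q$.

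**2.2.1. The level.** Fix a cube $Q_0$ in the support of $X$. Split it into $M$ congruent cells of side $g_n\asymp(\ell_n/n)^{1/(2s+p)}$, and put $l=\lceil10(k+1)/M\rceil$.

1. In each cell $Q$, compute the ratios $Y_i'/\hat m_Q(X_i')$, taking a ratio to be zero if its denominator is not positive.
2. Keep the $l$ largest ratios of each cell, padding with zeros if necessary, and pool these $lM$ values.
3. Select the $\lceil lM/2\rceil$-th largest pooled value if $\alpha\le2$, and the $(3k+1)$-th largest if $\alpha>2$.

Let $\hat\theta$ be the larger of $1$ and the selected value, and put $\hat\mu_R=1/\hat\theta$. An adversary who ruins the fit in one cell controls only $l$ pooled values.

**2.2.2. The shape.** Let $\hat m$ be the local polynomial estimator of degree $q$, with kernel $K$ and bandwidth $h$, computed from the recorded data. The two-step estimator is $\hat\rho=\hat\theta\hat m$.

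For the minimax bound at a point $x_0$, we use $\hat\rho_1=\hat\theta\,\hat m_Q(x_0)$. Here $Q$ lies in the support, is centred at $x_0$, and has side of order $\max\{n^{-1/(2s+p)},\varepsilon^{1/(s+p)}\}$.

**2.2.3. A trimmed envelope.** Now let $Q$ be such a cube with side of order $\varepsilon^{1/(\alpha s+p)}$. Consider the polynomials $T$ of degree at most $\lfloor s\rfloor$ that have at most $k$ recorded observations in $Q$ strictly above them. Choose one that minimises $\int_QT$ and put $\hat\rho_2=T(x_0)$, or $\hat\rho_2=0$ if there is no minimiser. For $k=0$ this is the estimator of Selk et al. (2022). Both $\hat\rho_1$ and $\hat\rho_2$ are projected onto $[0,B_1]$.

**2.2.4. Screening separated outliers.** This optional step is used only in Corollary 3.1, and it precedes the projection of the outputs. Put $a_n=1/\log(1/\varepsilon)$. Let $\tilde\rho(x)$ be the $(k+1)$-th largest recorded output among inputs within distance $a_n$ of $x$. Delete observation $i$ if
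$$Y_i'>\{1+1/\log(1/a_n)\}\,\tilde\rho(X_i').$$

## 3. THEORY

### 3.1. General assumptions

Fix a compact convex set $\Theta\subset(0,\infty)^p$ with non-empty interior. Fix also positive constants $s,\alpha,L,c_0,t_0,B_0,B_1,f_-,f_+$ with $t_0<1$, $c_0t_0^\alpha<1$, $B_0<B_1$ and $f_-\le1/\mathrm{Vol}(\Theta)\le f_+$.

**Assumption B1.** The pairs $(X_i,R_i)$ are i.i.d. The input has a density $f_X$ supported on $\Theta$, with $f_-\le f_X\le f_+$ there.

**Assumption B2.** $0\le R\le1$, and $\mathbb P(R>1-t\mid X)\ge c_0t^\alpha$ for $0<t\le t_0$.

**Assumption B3.** $\mathbb E(R\mid X)=\mu_R$ is constant.

**Assumption B4.** $B_0\le\rho\le B_1$ on $\Theta$, and $\rho$ is $\lfloor s\rfloor$ times differentiable. Each partial derivative of that order changes by at most $L\|x-x'\|^{s-\lfloor s\rfloor}$ between $x$ and $x'$.

**Assumption B5.** At most $k$ observations are altered. Their indices and their new inputs and outputs may depend on the whole clean sample.

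**Assumption B6.** $K$ is a bounded symmetric probability density with bounded support. It is bounded away from zero near the origin, and $\int uu^\top K(u)\,du=I_p$.

Let $\Psi$ be the class of models satisfying B1–B4. Assumptions A1–A5 of CTZ imply B1–B4, for suitable constants, with $\alpha=2$ and $s>2$.

### 3.2. Asymptotic characterization

Put $d_n=u_n+\varepsilon+\varepsilon^{1/\alpha}$.

**PROPOSITION 3.1.** *Under B1–B5, $\mathbb E\min\{1,(\hat\theta-\theta)^2\}\le Cd_n^2$, uniformly over $\Psi$ and the contamination.*

Let $\hat m^\circ$ be the local polynomial estimator computed from the clean sample, and let $\sigma^2(x)=\mathrm{Var}(Y\mid X=x)$. Let $U(u)$ be the vector of monomials of degree at most $q$, starting with $1$. The equivalent kernel $K_q(u)$ is the first entry of $(\int UU^\top K)^{-1}U(u)K(u)$.

**THEOREM 3.1.** *Assume B1–B6, $h\to0$, $nh^p/\log n\to\infty$ and $k=o(nh^p)$. Then*
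$$\sup_{x\in\Theta}\Big|\hat\rho(x)-\frac{\hat m^\circ(x)}{\mu_R}\Big|=O_p\Big(d_n+\frac{k}{nh^p}\Big).\tag{3.1}$$
*Let $x$ be an interior point at which $f_X$ and $\sigma^2$ are continuous and $\sigma^2(x)>0$. Put $V(x)=\sigma^2(x)/\{\mu_R^2f_X(x)\}$.*

*(a) Suppose that $s>2$, $\alpha<2+p/2$, $q=1$, $h=c_hn^{-1/(p+4)}$ with $c_h>0$, and*
$$k+1=o\big(n^{\min\{2,\;p+4-2\alpha\}/(p+4)}\big).$$
*Then, with $\Delta$ denoting the Laplacian,*
$$n^{2/(p+4)}\{\hat\rho(x)-\rho(x)\}\xrightarrow{d}N\Big(\frac{c_h^2\Delta\rho(x)}{2},\ \frac{V(x)}{c_h^p}\int K^2\Big).\tag{3.2}$$

*(b) For any $s>0$, suppose that $q\ge\lfloor s\rfloor$, $k=o(\sqrt{nh^p})$ and $\sqrt{nh^p}\,d_n\to0$. Then*
$$\sqrt{nh^p}\,\{\hat\rho(x)-\rho(x)\}\xrightarrow{d}N\Big(0,\ V(x)\int K_q^2\Big).$$

By (3.1), $\hat\rho$ is uniformly consistent whenever $\hat m^\circ$ is. The limit (3.2) is the one obtained by CTZ. Part (a) extends it from $\alpha=2$ to all $\alpha<2+p/2$, and it allows outliers in the inputs, a case they list as open. The next result treats outliers of the kind in their Assumption A3*, with a non-random index set. It raises their admissible number from $n^\kappa$ to any $o(n)$.

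**COROLLARY 3.1.** *Keep the conditions of Theorem 3.1(a), but require of $k$ only that $k=o(n)$. Suppose that the inputs are unaltered and that the altered indices form a non-random set $\mathcal M_n$. Suppose also that $Y_i'\ge(1+\eta)\rho(X_i)$ on $\mathcal M_n$ for some unknown $\eta>0$. Screen the data as in Section 2.2.4, and compute $\hat\rho$ from the remaining observations with $k=0$. Then (3.2) holds.*

### 3.3. Minimax rates

**THEOREM 3.2.** *Let $x_0$ be an interior point of $\Theta$, and let $r_n$ be given by (1.1). There are positive constants $c,C,n_0$ such that, for all $n\ge n_0$ and $0\le k\le n$,*
$$c\,r_n^2\le\inf_{\check\rho}\ \sup\ \mathbb E\{\check\rho-\rho(x_0)\}^2\le C\,r_n^2 .$$
*The infimum is over all estimators. The supremum is over $\Psi$ and all contamination satisfying B5. The upper bound is attained by $\hat\rho_2$ when the first term in (1.1) is the smaller, and by $\hat\rho_1$ otherwise.*

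*If $\alpha>2$, the minimax squared risk for estimating $\mu_R$ is of order $d_n^2$, and $\hat\mu_R$ attains it.*

The lower bounds use only uniform inputs and continuous conditional variances bounded away from zero. In each model used, $R$ has conditional density at least $c_0\alpha(1-r)^{\alpha-1}$ on $(1-t_0,1)$. For $\alpha=2$ and $s>2$ these models satisfy the assumptions of CTZ, and
$$r_n\asymp n^{-s/(2s+p)}+\varepsilon^{s/(s+p)}+\varepsilon^{1/2}.$$
Thus the logarithm in their lower bound can be removed, and the resulting bound is attained. The uncontaminated rate survives if and only if $k=O(n^{\min(s,p)/(2s+p)})$.

Without outliers, (1.1) has three regimes:

| Tail exponent | Minimax rate |
|---|---|
| $\alpha\le2$ | $n^{-s/(\alpha s+p)}$ |
| $2<\alpha\le2+p/s$ | $(\log n/n)^{s/(2s+p)}$ |
| $\alpha>2+p/s$ | $n^{-1/\alpha}$ |

The usual pointwise regression rate is therefore attainable if and only if $\alpha\le2$. Beyond that value, the single number $\mu_R$ is harder to estimate than $m(x_0)$.

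The last row shows that no estimator attains the rate in (3.2) uniformly over $\Psi$ when $\alpha>2+p/2$ and $s>2$. For $\alpha\ge2$ and $k=0$, Theorem 3.1(b) gives a normal limit at every rate that grows faster than $\sqrt{\log n}$ and more slowly than $1/r_n$.

Outliers also change which method is preferable. For $1<\alpha<2$ the envelope is optimal on clean data, but the two-step estimator is optimal once $k\gtrsim n^{(2-\alpha)s/(2s+p)}$.

## 4. CONCLUSION

We have determined the pointwise minimax rate for frontiers with constant mean efficiency, jointly in the smoothness, the dimension, the tail exponent and the number of outliers. We have also widened the conditions under which a two-step estimator is asymptotically normal.

The estimators use $s$, $\alpha$ and the bound $k$, and we have not studied adaptation to them. The logarithmic lower bound relies on B2 being one-sided and on the law of $R$ varying with $X$. It makes no claim about the submodel in which $R$ and $X$ are independent. The exact rate for $\mu_R$ when $\alpha\le2$ is not determined here.

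# Supplementary Materials

## S1. PROOFS

The positive constants $c,C$ may change from line to line. They do not depend on $n$, $k$ or the contamination. By B2, $\mu_R\ge c_0t_0^\alpha(1-t_0)$, so $\theta$ is bounded and $m$ is bounded away from zero. For a cube $Q$, let $k_Q$ count the altered indices whose clean or recorded input lies in $Q$.

### S1.1. Upper bounds and limit laws

**LEMMA S1.** *Let $Q\subset\Theta$ be a cube of side $h$, and put $N=nh^p$. There is a function $\zeta_Q$ of the clean sample such that $\mathbb P(\zeta_Q>t)\le C\exp(-cNt^2)$ for all $t>0$, and*
$$\min\Big\{1,\sup_Q|\hat m_Q-m|\Big\}\le C(h^s+\zeta_Q+k_Q/N).$$

*Proof.* Let $U_Q$ list the monomials of degree at most $\lfloor s\rfloor$ in coordinates that map $Q$ to the unit cube. Put
$$G=\frac1N\sum_{X_i\in Q}U_Q(X_i)U_Q(X_i)^\top,\qquad Z=\frac1N\sum_{X_i\in Q}U_Q(X_i)\{Y_i-m(X_i)\},$$
and let $\zeta_Q=\min\{1,\|G-\mathbb EG\|+\|Z\|\}$. Bernstein's inequality, applied to each entry, gives the tail bound. By B1, the eigenvalues of $\mathbb EG$ lie in $[c,C]$.

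We may assume that $\zeta_Q+k_Q/N$ is below a small constant, as the claim is otherwise trivial. The recorded Gram matrix $G'$ is within $Ck_Q/N$ of $G$, so its eigenvalues are bounded below. The Taylor polynomial $T$ of $m$ satisfies $|T-m|\le Ch^s$ on $Q$. The coefficient vector of $\hat m_Q-T$ is
$$(G')^{-1}\frac1N\sum_{X_i'\in Q}U_Q(X_i')\{Y_i'-T(X_i')\},$$
and its norm is at most $C(\zeta_Q+h^s+k_Q/N)$. □

**Proof of Proposition 3.1:**

If B2 holds with $\alpha<1$, it also holds with $\alpha=1$. We may therefore take $\alpha\ge1$. We show that, for a large constant $\lambda_0$,
$$\mathbb P(|\hat\theta-\theta|>C\lambda d_n)\le C\exp(-c\lambda),\qquad\lambda_0\le\lambda\le c/d_n.\tag{S1}$$
Integration then gives the result, which is trivial if this range is empty. Since $\theta\ge1$, it is enough to prove (S1) for the selected pooled value.

Put $N=ng_n^p$. Then $Nu_n^2\asymp\ell_n$, $l/N\le C(\varepsilon+u_n^2)$ and $k\le lM/10$.

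Call a cell *spoiled* if $k_Q>l$. Since $\sum_Qk_Q\le2k$, the spoiled cells supply at most $2k$ pooled values. Call a cell *noisy* if $\zeta_Q>\lambda u_n$, an event of probability at most $C\exp(-c\lambda^2\ell_n)$. In a cell that is neither spoiled nor noisy, Lemma S1 shows that each unaltered observation satisfies
$$|Y_i/\hat m_Q(X_i)-\theta R_i|\le C\lambda d_n.\tag{S2}$$

*The case $\alpha\le2$.* Let $t=(\lambda l/N)^{1/\alpha}$. Since $u_n^{2/\alpha}\le u_n$, we have $t\le C\lambda d_n\le t_0$. Call a cell *thin* if it has fewer than $2l$ clean observations with $R_i>1-t$. This count is binomial with mean at least $c\lambda l$, so a cell is thin with probability at most $\exp(-c\lambda)$.

By Markov's inequality, at most $M/10$ cells are noisy or thin, except on an event of probability $C\exp(-c\lambda)$. The spoiled, noisy and thin cells then supply at most $0.3\,lM$ pooled values.

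Every other cell has at least $l$ unaltered observations with $R_i>1-t$. By (S2), all its retained values are at least $\theta-C\lambda d_n$, and those from unaltered observations are at most $\theta+C\lambda d_n$. Hence at least $0.7\,lM-k\ge0.6\,lM$ pooled values lie within $C\lambda d_n$ of $\theta$. The median is among them.

*The case $\alpha>2$.* Now $\ell_n=\log n$ and $M\le Cn$. By a union bound, no cell is noisy, except on an event of probability $C\exp(-c\lambda)$. A pooled value above $\theta+C\lambda d_n$ must then come from a spoiled cell or an altered observation. There are at most $3k$ such values, which bounds the selected value from above.

Let $t=(\lambda\varepsilon)^{1/\alpha}\le\lambda d_n$. Let $n_Q$ count the clean observations in $Q$ with $R_i>1-t$, and put $S=\sum_Q\min(n_Q,l)$. Reveal the clean observations one at a time. While $S\le5k$, at most $M/2$ cells have reached the cap $l$, so the next observation raises $S$ with conditional probability at least $c\lambda\varepsilon$. Therefore
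$$\mathbb P(S\le5k)\le\mathbb P\{\mathrm{Bin}(n,c\lambda\varepsilon)\le5k\}\le\exp(-c\lambda).$$
When no cell is noisy, each cell retains at least $\min(n_Q,l)-k_Q$ values that are at least $\theta-C\lambda d_n$. This follows from (S2), and it is vacuous for spoiled cells. If $S\ge5k+1$, there are at least $3k+1$ such values in total. This proves (S1). □

**Proof of Theorem 3.1:**

The estimate $\hat m^\circ(x)$ is the first entry of $G_x^{-1}Z_x$, where, with $v_i=(X_i-x)/h$,
$$G_x=\frac1{nh^p}\sum_iK(v_i)U(v_i)U(v_i)^\top,\qquad Z_x=\frac1{nh^p}\sum_iK(v_i)U(v_i)Y_i .$$
Take a grid of mesh $ch$ with $c$ small. By convexity and B6, for every $x\in\Theta$ there is a grid cube inside $\Theta$ on which $K((\cdot-x)/h)$ is bounded below.

Apply Bernstein's inequality as in Lemma S1, with degree $q$, and take a union bound over the grid. With probability tending to one, every grid cube contains at most $Cnh^p$ clean inputs, and every grid cube inside $\Theta$ has a normalised Gram matrix bounded below. Equivalence of norms on polynomials then gives $G_x\succeq cI$ and $\|Z_x\|\le C$ for all $x\in\Theta$.

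Contamination changes $G_x$ and $Z_x$ by at most $Ck/(nh^p)$. Hence $\sup|\hat m-\hat m^\circ|=O_p\{k/(nh^p)\}$ and $\sup|\hat m^\circ|=O_p(1)$. Now (3.1) follows from Proposition 3.1 and
$$\hat\rho-\theta\hat m^\circ=\hat\theta(\hat m-\hat m^\circ)+(\hat\theta-\theta)\hat m^\circ.$$

In both (a) and (b), the right side of (3.1) is $o_p\{(nh^p)^{-1/2}\}$. It remains to use the usual limit for $\hat m^\circ$ (cf. Masry, 1996), which we recall.

Given the inputs, $\hat m^\circ(x)$ is a weighted sum of independent bounded variables, with weights of size $O_p\{(nh^p)^{-1}\}$. By the law of large numbers, $nh^p$ times its conditional variance converges in probability to $\sigma^2(x)\int K_q^2/f_X(x)$. Lindeberg's theorem gives conditional asymptotic normality.

In (a), $K_1=K$, and Taylor's theorem gives the conditional bias $h^2\Delta m(x)/2+o_p(h^2)$. In (b) the bias is $O_p(h^s)$, which is negligible because $\sqrt{nh^p}\,u_n\to0$ implies $nh^{p+2s}\to0$. Multiplying by $\theta$ completes the proof. □

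**Proof of Corollary 3.1:**

Each ball of radius $a_n$ centred in $\Theta$ contains a cube, lying inside $\Theta$, from a grid of mesh $ca_n$. The number of clean observations in such a cube with $R_i>1-a_n$ has mean at least $cna_n^{p+\alpha}$, which is of larger order than $k+\log n$. With probability tending to one, all these counts are at least $2k+1$.

On this event, $\tilde\rho(x)$ lies between $(1-a_n)\inf\rho$ and $\sup\rho$, both taken over the part of the ball in $\Theta$. Hence $\sup_\Theta|\tilde\rho/\rho-1|\le Ca_n^{\min(s,1)}$. The margin $1/\log(1/a_n)$ tends to zero more slowly than this bound, so the screening eventually deletes exactly $\mathcal M_n$.

The clean observations outside $\mathcal M_n$ form an i.i.d. sample of size $n\{1-o(1)\}$. Apply Theorem 3.1(a) to that sample with $k=0$. □

**Proof of Theorem 3.2, upper bounds:**

For the cube in Section 2.2.2, Lemma S1 gives
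$$\mathbb E\min\{1,|\hat m_Q(x_0)-m(x_0)|^2\}\le C\{h^{2s}+(nh^p)^{-1}+\varepsilon^2h^{-2p}\}\le C\{u_n+\varepsilon^{s/(s+p)}\}^2.$$
Together with Proposition 3.1, this bounds the risk of $\hat\rho_1$ by a multiple of the square of the second term in (1.1). Also, $|\hat\mu_R-\mu_R|\le\min\{1,|\hat\theta-\theta|\}$, which gives the bound for $\hat\mu_R$.

For $\hat\rho_2$ we use a subdivision argument in the manner of Jirak et al. (2014) and Selk et al. (2022). Put $e_n=\varepsilon^{s/(\alpha s+p)}$ and $t=\lambda e_n$, where $\lambda_0\le\lambda\le t_0/e_n$. Divide $Q$ into $J^p$ congruent subcubes, with $J$ a large constant. In each, the number of clean observations with $R_i>1-t$ has mean at least $c\lambda^\alpha(k+1)$. All these counts are at least $2k+1$, except on an event of probability $C\exp(-c\lambda^\alpha)$.

Choose a polynomial $T^*$ with $\rho\le T^*\le\rho+Ce_n$ on $Q$. It is feasible. Let $T$ be any feasible polynomial with $\int_QT\le\int_QT^*$, and put $F=T^*-T$. Each subcube contains an unaltered observation with $R_i>1-t$ that is not above $T$. At its input, $F\le C\lambda e_n$.

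Let $\|F\|$ be the supremum norm on $Q$. The oscillation of $F$ on a subcube is at most $C\|F\|/J$. Since $\int_QF\ge0$, equivalence of norms gives
$$\|F\|\le\frac{C}{\mathrm{Vol}(Q)}\int_Q|F|\le 2C\sup_QF\le C'\lambda e_n+C''\|F\|/J,$$
where $C''$ does not depend on $J$. For $J\ge2C''$ we obtain $\|F\|\le C\lambda e_n$.

The set of such $T$ is thus bounded. It is also closed, so a minimiser exists, and $|\hat\rho_2-\rho(x_0)|\le C\lambda e_n$. Integrating over $\lambda$ gives the risk bound $Ce_n^2$. □

### S1.2. Lower bounds

Rescale the output so that $B_0<1<B_1$, and take $X$ uniform on $\Theta$. Put $c_1=1-c_0t_0^\alpha$ and define the density
$$f_*(y)=c_0\alpha(1-y)^{\alpha-1}\mathbf 1\{1-t_0<y<1\}+c_1\mathbf 1\{0<y<1\}.$$
Let $\mu_*$ be its mean.

On $(0,1)$, let $\omega_0(y)=4-6y$ and $\omega_1(y)=12y-6$, both extended by zero. Then $\int\omega_0=\int y\omega_1=1$ and $\int y\omega_0=\int\omega_1=0$. For small $v\ge0$, put
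$$w_v(y)=c_0\alpha(1+v-y)^{\alpha-1}\mathbf 1\{1<y<1+v\},\qquad \bar w_v=w_v-\omega_0\int w_v-\omega_1\int yw_v .$$
The function $\bar w_v$ has zero integral and zero first moment. Its $L^1$ norm and its supremum on $(0,1)$ are at most $Cv^\alpha$.

We shall use the following observation.

**(O)** Let $f$ be a density that is within $c_1/2$ of $f_*$ on $(0,1)$, is at least $w_v$ on $(1,1+v)$, and vanishes outside $(0,1+v)$. If $v$ is small and $Y\sim f$, then $Y/(1+v)$ has density at least $c_0\alpha(1-r)^{\alpha-1}$ on $(1-t_0,1)$.

It suffices to check that $f(y)\ge c_0\alpha(1+v-y)^{\alpha-1}$ for $1-t_0<y<1+v$. This is assumed for $y>1$. For $y<1$ it follows from monotonicity when $\alpha\le1$, and from uniform continuity and the spare mass $c_1/2$ when $\alpha>1$.

**Proof of Theorem 3.2, the polynomial lower bounds:**

Let $P_0$ be the model with conditional density $f_*$ and frontier $1$. Suppose that laws $P'$ and $P_1$, with conditional densities $f'$ and $f_1$, satisfy
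$$n\chi^2(P',P_0)\le c,\qquad \mathrm{TV}(P',P_1)\le c\varepsilon\tag{S3}$$
for a small constant $c$.

Consider two rules, each acting independently on the observations. The first replaces $Y_i$ by $B_1$ with probability $(1-f_1/f')_+$. The second does so with probability $(1-f'/f_1)_+$. Applied to $P'$ and $P_1$ respectively, they give the same law, with conditional density $\min(f',f_1)$ and an atom at $B_1$. By Markov's inequality, more than $k$ replacements occur with probability at most $c$.

By (S3), applying the first rule to $P_0$ instead changes the law of the sample by at most $C\sqrt c$ in total variation. Now stop both rules after $k$ replacements. We obtain contaminations of $P_0$ and $P_1$ that satisfy B5 and are within $1/2$ in total variation. If $P_1\in\Psi$, the minimax squared risk is therefore at least a constant times the squared difference between the two targets.

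*A change of level.* Take $P'=P_0$ and $f_1=f_*+\bar w_\delta$, with $\delta=c\varepsilon^{1/\alpha}$. By (O), $P_1\in\Psi$, with $\rho\equiv1+\delta$ and $\mu_R=\mu_*/(1+\delta)$. Condition (S3) holds. This gives the rate $\varepsilon^{1/\alpha}$ as a lower bound for both $\rho(x_0)$ and $\mu_R$.

*A local change.* Let $v(x)=\delta\varphi\{(x-x_0)/h\}$. Here $\varphi$ is smooth and compactly supported, $0\le\varphi\le\varphi(0)=1$, and $h=C\delta^{1/s}$ with $C$ large. Take
$$f_1=f_*+\mu_*v(x)\omega_1+\bar w_{v(x)}.$$
For small $\delta$, $P_1\in\Psi$, with $\rho=1+v$ and $\mu_R=\mu_*$.

With $f'=f_*+\mu_*v(x)\omega_1$, we have $\chi^2(P',P_0)\le C\delta^{2+p/s}$ and $\mathrm{TV}(P',P_1)\le C\delta^{\alpha+p/s}$. With $P'=P_0$, we have $\mathrm{TV}(P',P_1)\le C(\delta^{1+p/s}+\delta^{\alpha+p/s})$. So one of these choices satisfies (S3) when
$$\delta=c\min\Big\{\varepsilon^{s/(\alpha s+p)},\ \max\big(n^{-s/(2s+p)},\varepsilon^{s/(s+p)}\big)\Big\}.$$

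These two bounds prove the theorem for $\alpha\le2$. For $\alpha>2$, it remains to prove the lower bound $u_n$ for both targets without using outliers. □

The remaining step needs the following lemma, whose proof is the standard polymer induction.

**LEMMA S2.** *Consider a finite graph whose degrees are at most $d$, where $d\ge1$. Let real numbers $W_S$, indexed by vertex sets, satisfy $W_\emptyset=1$ and $|W_S|\le(3d^22^{d+1})^{-|S|}$. Suppose that $W_{S\cup S'}=W_SW_{S'}$ whenever $S$ and $S'$ are disjoint and no edge joins them. Then $\sum_SW_S>0$.*

*Proof.* Put $Z(I)=\sum_{S\subset I}W_S$. We show by induction on $|I|$ that $Z(I)\ge Z(I\setminus\{j\})/2>0$ for $j\in I$. Splitting off the component that contains $j$ gives
$$Z(I)=Z(I\setminus\{j\})+\sum_{\Gamma}W_\Gamma\,Z(I\setminus\bar\Gamma).$$
The sum is over connected sets $\Gamma\subset I$ containing $j$, and $\bar\Gamma$ is $\Gamma$ together with its neighbours.

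By induction, $0<Z(I\setminus\bar\Gamma)\le2^{(d+1)|\Gamma|}Z(I\setminus\{j\})$. There are at most $d^{2a}$ such sets of size $a$, since each is traced by a walk around a spanning tree. The sum is therefore at most $Z(I\setminus\{j\})\sum_{a\ge1}3^{-a}=Z(I\setminus\{j\})/2$ in absolute value. □

**Proof of Theorem 3.2, the logarithmic lower bound:**

Let $\alpha>2$ and let $n$ be large. We construct two priors under which the frontiers differ in level while the data have nearly the same law.

*Step 1: constants.* Put
$$\gamma=\frac{(\alpha-2)s}{4(2s+p)},\quad\beta=\frac{\gamma}{3^{p+1}},\quad H=\Big\lceil\frac2\beta\Big\rceil+2,\quad A=\Big\lceil\frac2\gamma\Big\rceil,\quad D=\Big\lfloor\frac{\beta\log n}{\log11}\Big\rfloor,\quad\tau=n^{-2\gamma}.$$
Define $h$ and $\delta$ by $\delta=c_2h^s$ and $nh^p\delta^2=c_3\log n$, where $c_2$ and $c_3$ are small constants. Then $\delta\asymp u_n$ and
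$$nh^p\delta^\alpha/\tau=n^{-2\gamma+o(1)}.\tag{S4}$$

Let $\mathcal G=\{0,1/D,2/D,\dots,H\}$, and let $\pi$ be the law on $\mathcal G$ proportional to $n^{-\beta z}$. For $z\in\mathcal G$ we have $\pi([z,H])\le n^{-\beta z}$. Hence $\pi((H-2,H])\le n^{-2}$, and the mean of $\pi$ is at most $1/D$.

*Step 2: a family of models.* Take a smooth $\phi\ge0$, supported in $(-1,1)^p$, whose integer translates sum to one. Put $\phi_j(x)=\phi(x/h-j)$. Let $\mathcal V$ be the set of $j\in\mathbb Z^p$ for which $\phi_j$ is not identically zero on $\Theta$. Then $|\mathcal V|\le n$.

For $S\subset\mathcal V$, let $\mathcal N(S)$ be the set of indices in $\mathcal V$ within supremum distance $1$ of $S$. For $\xi\in\mathcal G^{\mathcal V}$, let $\xi^{(j)}$ be its restriction to $\mathcal N(j)$. For $\iota\in\{0,1\}$, define
$$\rho_{\xi,\iota}(x)=\Big\{1+\delta\sum_j\xi_j\phi_j(x)\Big\}(1+\iota\delta/2).$$
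These functions satisfy B4 when $c_2$ is small.

Where $\phi_j>0$, the function $\rho_{\xi,\iota}$ depends only on $e=(\xi^{(j)},\iota)$, and we write it as $\rho_e$. Such pairs form the set $\mathcal E_j=\mathcal G^{\mathcal N(j)}\times\{0,1\}$, which has at most $C(\log n)^{3^p}$ elements. Put
$$E_j(\xi)=\{(z,\iota)\in\mathcal E_j:\ z_i+\iota\le\xi_i\text{ for all }i\in\mathcal N(j)\}.$$
Since $\delta H\le1$, every $e\in E_j(\xi)$ satisfies $\rho_e\le\rho_{\xi,0}$ where $\phi_j>0$.

A parameter is a pair $(\xi,b)$, where $b=(b_j)_{j\in\mathcal V}$ and $b_j\in[0,2]^{\mathcal E_j}$. Given $X=x$, draw a label $j$ with probability $\phi_j(x)$. Then draw $Y$ from the density
$$f_*+\mu_*\delta\xi_j\omega_1+\frac1\tau\sum_{e\in\mathcal E_j}b_{j,e}\,\bar w_{\rho_e(x)-1}.\tag{S5}$$
By (S4), this differs from $f_*$ by $o(1)$ uniformly on $(0,1)$, so it is indeed a density. Moreover, $\mathbb E(Y\mid X=x)=\mu_*\rho_{\xi,0}(x)$.

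Say that $(\xi,b)$ has *type* $\iota$ if, for every $j$,

- the coordinate of $b_j$ at $(\xi^{(j)},\iota)$ is at least $\tau$, and
- all other coordinates of $b_j$ outside $E_j(\xi)$ vanish.

By (O), a parameter of type $\iota$ gives a model in $\Psi$ with frontier $\rho_{\xi,\iota}$ and $\mu_R=\mu_*/(1+\iota\delta/2)$.

*Step 3: two preliminary priors.* Under the law $\kappa_{j,\xi}$, let the coordinates of $b_j$ in $E_j(\xi)$ be independent and uniform on $[1,2]$, and let the others be zero. If $\max\xi^{(j)}\le H-2$, obtain $\kappa'_{j,\xi}$ by changing the coordinate $(\xi^{(j)},1)$ from $0$ to $\tau$. Otherwise put $\kappa'_{j,\xi}=\kappa_{j,\xi}$.

Draw the $\xi_j$ independently from $\pi$. Given $\xi$, draw the blocks $b_j$ independently. Call the resulting prior $\Pi_*$ if the blocks have laws $\kappa_{j,\xi}$, and $\Pi_1$ if they have laws $\kappa'_{j,\xi}$. Under $\Pi_*$ the parameter has type $0$. Under $\Pi_1$ it has type $1$ with probability at least $1-1/n$.

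*Step 4: matching moments.* Call a polynomial in $(\xi,b)$ *simple* if it has degree at most $D$ in each $\xi_j$ and total degree at most $A$ in each block $b_j$. We construct a probability measure $\Pi_0\ll\Pi_*$ that gives every simple polynomial the same integral as $\Pi_1$ does.

Expanding $\kappa'=\kappa+(\kappa'-\kappa)$ gives $\Pi_1=\sum_{S\subset\mathcal V}\Pi^S$. In the signed measure $\Pi^S$, block $j$ has the conditional measure
$$\nu_{j,\xi}=\begin{cases}\kappa'_{j,\xi}-\kappa_{j,\xi},&j\in S,\\ \kappa_{j,\xi},&j\notin S.\end{cases}$$
Put $S_1=\mathcal N(S)$ and $S_2=\mathcal N(S_1)$. Only those $\xi$ with $\xi_i\le H-2$ on $S_1$ contribute to $\Pi^S$. We modify $\Pi^S$ twice, each time preserving the integrals of simple polynomials.

First, let $\mathcal T=\mathcal G\cap[1,2]$. Lagrange interpolation gives weights $\lambda_t$ such that $F(0)=\sum_{t\in\mathcal T}\lambda_tF(t)$ for every polynomial $F$ of degree at most $D$. They satisfy
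$$\sum_{t\in\mathcal T}|\lambda_t|\le\sum_{a=0}^D\frac{(2D)^D}{a!\,(D-a)!}=\frac{(4D)^D}{D!}\le11^D\le n^\beta .$$
Replace the point mass at $\xi$ by the combination of point masses at $\xi'=\xi+t$, for $t\in\mathcal T^{S_1}$, with weights $\prod_{i\in S_1}\lambda_{t_i}$. Here $t$ is zero off $S_1$, and the measures $\nu_{j,\xi}$ are left as they are. Note that $\xi'\in\mathcal G^{\mathcal V}$.

Second, we express each $\nu_{j,\xi}$ through $\kappa_{j,\xi'}$. For $j\notin S_2$ the two are equal. For $j\in S_2$, the measure $\nu_{j,\xi}$ is concentrated on vectors that vanish outside $E_j(\xi')$. Indeed, $E_j(\xi)\subset E_j(\xi')$, and for $j\in S$ we also have $(\xi^{(j)},1)\in E_j(\xi')$, because $t_i\ge1$ on $\mathcal N(j)$.

Let $P_a$ range over the products of Legendre polynomials in the coordinates $E_j(\xi')$ that have total degree at most $A$, normalised to be orthonormal under $\kappa_{j,\xi'}$. Replace $\nu_{j,\xi}$ by $\psi_j\kappa_{j,\xi'}$, where
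$$\psi_j=\sum_a\Big(\int P_a\,d\nu_{j,\xi}\Big)P_a .$$
This preserves the integral of every polynomial in $b_j$ of total degree at most $A$.

Each $P_a$ involves at most $A$ coordinates. It and its first derivatives are therefore bounded by a constant on $[0,2]^{\mathcal E_j}$. There are at most $(|\mathcal E_j|+1)^A$ such polynomials. With $\Lambda=C(\log n)^{3^pA}$, it follows that $|\psi_j|\le\Lambda\tau$ for $j\in S$ and $|\psi_j|\le\Lambda$ for $j\in S_2\setminus S$.

After these modifications, $\Pi^S$ has the following density with respect to $\Pi_*$:
$$W_S(\xi',b)=\sum_{t\in\mathcal T^{S_1}}\ \prod_{i\in S_1}\frac{\lambda_{t_i}\,\pi(\xi_i'-t_i)}{\pi(\xi_i')}\ \prod_{j\in S_2}\psi_j(b_j).$$
Terms with some $\xi_i'<t_i$ are omitted, and $W_\emptyset=1$. Each ratio of $\pi$'s is at most $n^{2\beta}$. Since $|S_1|\le3^p|S|$ and $|S_2|\le5^p|S|$,
$$|W_S|\le\big(n^{3^{p+1}\beta}\Lambda^{5^p}\tau\big)^{|S|}=\big(n^{-\gamma}\Lambda^{5^p}\big)^{|S|},$$
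and $n^{-\gamma}\Lambda^{5^p}\to0$.

The function $\psi_j$ is determined by the restrictions of $\xi'$ and $t$ to $\mathcal N(j)$ and by whether $j\in S$. Hence $W_{S\cup S'}=W_SW_{S'}$ when the supremum distance between $S$ and $S'$ exceeds $4$. Lemma S2, with $d=9^p$, shows that $\sum_SW_S>0$ at every parameter.

Put $\Pi_0=(\sum_SW_S)\,\Pi_*$. This positive measure matches $\Pi_1$ on simple polynomials. Constants are simple, so it is a probability measure. It is concentrated on parameters of type $0$.

*Step 5: the two mixtures are close.* Reveal the labels to the statistician, and condition on the inputs and labels. Their law does not depend on the parameter. With probability tending to one, every label occurs at most $Cnh^p$ times, and we work on this event.

The outputs with label $j$ have joint density
$$F_j=\prod_i(f_*+\mu_*\delta\xi_j\omega_1+z_i)(y_i),$$
where $z_i$ is the last term of (S5) and is linear in $b_j$. By (S4), $\sum_i\|z_i\|_1\le n^{-\gamma}$. Multiply out the product. Let $\tilde F_j$ consist of the terms with at most $A$ factors $z_i$ and at most $D$ factors $\mu_*\delta\xi_j\omega_1$.

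Since $f_*+\mu_*\delta\xi_j\omega_1$ is a density, the terms with more than $A$ factors $z_i$ sum to a function of $L^1$ norm at most $\sum_{a>A}n^{-\gamma a}/a!\le n^{-2}$.

Now fix the set of indices carrying a factor $z_i$, and expand the product over the other indices. Because $\int\omega_1=0$, its terms, divided by $\prod f_*$, are orthogonal under $\prod f_*$. By the Cauchy–Schwarz inequality, the part of degree greater than $D$ has $L^1$ norm at most
$$\Big\{\sum_{a>D}\frac{(Cc_3\log n)^a}{a!}\Big\}^{1/2}\le\Big\{\sum_{a>D}\Big(\frac{3Cc_3\log n}{D}\Big)^a\Big\}^{1/2}\le n^{-2},$$
provided that $c_3$ is small. Summing over the fixed sets costs a factor of at most $\prod_i(1+\|z_i\|_1)\le3$. Thus $\|F_j-\tilde F_j\|_1\le4n^{-2}$, and
$$\Big\|\prod_jF_j-\prod_j\tilde F_j\Big\|_1\le(1+4n^{-2})^n-1\to0$$
uniformly in the parameter.

For fixed outputs, $\prod_j\tilde F_j$ is a simple polynomial, so it has the same integral under $\Pi_0$ and $\Pi_1$. The total variation distance between the two mixture laws of the data therefore tends to zero.

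*Step 6: the targets are separated.* Under $\Pi_1$, with probability tending to one, the model is in $\Psi$ with $\rho(x_0)\ge1+\delta/2$ and $\mu_R=\mu_*/(1+\delta/2)$.

Under $\Pi_0$, the model is in $\Psi$ with $\mu_R=\mu_*$. Each $\xi_j$ is a simple polynomial, so its mean under $\Pi_0$ is at most $1/D$. By Markov's inequality, $\rho(x_0)\le1+\delta/4$ with probability tending to one.

An estimator of either target yields a test between the two priors. By Step 5, the error probabilities of that test sum to at least $1-o(1)$. Hence, for some model in $\Psi$, the estimator errs by at least $c\delta$ with probability at least $1/2-o(1)$. Since $\delta\asymp u_n$, the proof is complete. □
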